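\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\bl}{\bar{\sigma}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}

\title{Dimensional Reduction in Hierarchical Maximum Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hierarchical maximum entropy distribution maximizes a weighted sum of the entropies of a system and of its successive coarse-grainings, under a mean constraint. We study the phase transitions of these distributions on a lattice of dimension $D\ge2$, when the block sums at scale $r$ receive a weight of order $r^\alpha$, with $0<\alpha<D$. For the nearest-neighbor Ising loss, we prove that a symmetry-breaking transition occurs \emph{if and only if} $D-\alpha>1$. In that case, at low temperature, phase coexistence in a system of side $\ell$ has probability $\exp(-\Theta(\ell^{D-\alpha-1}))$. For uniformly convex gradient losses, the field is localized if and only if $D-\alpha>2$. The spherical model has the susceptibility exponent of dimension $D-\alpha$, with upper critical dimension $D-\alpha=4$. The entropy weights thus tune the effective dimension continuously while the lattice and the loss stay fixed. The Ising results need no closed-form renormalization flow. They rest on an entropic Peierls argument in which domain walls are pruned until they have short descriptions at all scales.
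\end{abstract}

\section{Introduction}
\subsection{Background}
Maximizing entropy at a given mean energy yields the Gibbs--Boltzmann distribution. Zhang \cite{zhang} and Fogedby \cite{fogedby} proposed measuring the complexity of a system by adding up its entropies over all scales of observation. Asadi \cite{asadi}, following work with Abbe \cite{asadiabbe}, showed that a weighted sum of such entropies is maximized by a renormalization-group procedure, which alternately coarse-grains a distribution and raises it to a power. Closely related recursions appear in the weighted thermodynamic formalism \cite{barralfeng} and in systems coupled to several heat baths \cite{ccm}.

In \cite{asadi} the procedure is solved for three families of loss functions, each of which reduces it to a flow of finitely many parameters. The lattice example among them is the one-dimensional Ising chain, which has no phase transition. The renormalization group, however, was developed to understand phase transitions. Do hierarchical maximum entropy distributions have them? If so, do the entropy weights only move the critical temperature, or do they change the large-scale behavior?

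In two or more dimensions the usual tools do not answer these questions. The Ising family is not closed under coarse-graining, and at low temperature even one step can produce a non-Gibbsian measure in infinite volume \cite{vefs}. Here the number of steps grows with the system, and each is followed by a nonlinear operation. We know of no Markov property, correlation inequality or reflection positivity for the resulting distribution. Peierls' argument \cite{peierls} does not apply directly either, since the probability of a configuration is no longer a function of its energy.

We find that the weights change the dimension. A heuristic in the spirit of Imry and Ma \cite{imryma} explains why. If scale $r$ has weight $r^\alpha$, the block variables at that scale are at a temperature of order $r^\alpha$. A domain wall of size $r$ has energy $r^{D-1}$, so its cost in units of that temperature is $r^{(D-\alpha)-1}$. This is the cost of a wall in dimension $D-\alpha$. Familiar constructions of non-integer dimension modify the interaction \cite{dyson} or the lattice \cite{gma}. Here only the entropy is modified.

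\subsection{Contributions of the Paper}
Let $\delta:=D-\alpha$. We prove the following.
\begin{enumerate}
\item For the Ising loss with block sums, in every dimension $D\ge2$, the magnetization vanishes at high temperature. It is nonzero at low temperature exactly when $\delta>1$. At the boundary $\delta=1$ it vanishes at every positive temperature. For $\delta>1$ we also find the exact exponent of phase coexistence (Theorem~\ref{thm:main}).
\item We give a summability condition that guarantees long-range order for arbitrary weights and for every block transformation that respects spin reversal, including decimation and majority rule (Theorem~\ref{thm:order}).
\item For real-valued fields we obtain the lower critical dimension $\delta=2$ and the roughness exponent. For the spherical model we obtain the susceptibility exponent and the upper critical dimension $\delta=4$ (Theorem~\ref{thm:gradient} and Corollary~\ref{cor:spherical}).
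\end{enumerate}
To our knowledge, no phase transition had previously been established for lattice hierarchical maximum entropy with a growing number of levels.

Several ingredients have precedents. Describing a contour at many scales goes back to Fisher, Fr\"ohlich and Spencer \cite{ffs}. Our use of spin reversal on block variables resembles the joint reversal of spins and fields by Ding and Zhuang \cite{dingzhuang}. The decomposition of a boundary into regular pieces follows Young \cite{young} and Naor and Young \cite{naoryoung}, with density estimates of the kind known for quasiminimal surfaces \cite{davidsemmes}; see also \cite{sss}. The additional geometric step needed here is to select pieces whose removal both lowers the energy and is cheap to describe at every scale (Lemma~\ref{lem:prune}). At high temperature we use Lorentzian polynomials \cite{bh,blp,alov}.

\subsection{Organization of the Paper}
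Section~\ref{sec:prelim} collects notation and two known results. Section~\ref{sec:lattice} defines the lattice problem and states the main theorem. Section~\ref{sec:order} proves long-range order, and Section~\ref{sec:disorder} proves the complementary bounds. Section~\ref{sec:gradient} treats gradient and quadratic losses. Section~\ref{sec:conclusion} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}
Entropy, denoted by $H$, is measured in nats. We often use the fact that $H(X)\le H(Y)+H(R)$ when $X$ is a function of $(Y,R)$. The letters $c$ and $C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. These constants never depend on the depth $d$ or on the multiplier $\lambda$.

Let $L$ be a loss function on a finite set $\X$. Given transformations $T_0,\dots,T_{d-1}$, put $x^{(0)}:=x$ and $x^{(j+1)}:=T_j(x^{(j)})$. Our levels start at $0$, whereas those of \cite{asadi} start at $1$.

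\begin{definition}
Given weights $\sigma_0,\dots,\sigma_d>0$ and $\lambda\ge0$, the objective of a random element $Y$ of $\X$ is
\begin{equation}\label{eq:objective}
\LL(Y):=\sum_{j=0}^d\sigma_jH\bigl(Y^{(j)}\bigr)-\lambda\E[L(Y)].
\end{equation}
The law $\tilde P$ that maximizes $\LL$ is the \emph{hierarchical maximum entropy distribution}.
\end{definition}

Among laws with the same mean loss, $\tilde P$ is Pareto optimal for the $d+1$ entropies. The multiplier $\lambda$ plays the role of inverse temperature. Set $\bl_j:=\sigma_0+\dots+\sigma_j$ and
\begin{equation}\label{eq:rg}
V_0:=\lambda L,\qquad V_{j+1}(y):=-\bl_j\log\sum_{z:\,T_j(z)=y}e^{-V_j(z)/\bl_j},\qquad P^{(j)}\propto e^{-V_j/\bl_j}.
\end{equation}
Thus $P^{(j+1)}$ is proportional to the pushforward of $P^{(j)}$ raised to the power $\bl_j/\bl_{j+1}$.

\begin{lemma}[Renormalization group \cite{asadi}]\label{lem:rg}
The maximizer $\tilde P$ is unique. If $X\sim\tilde P$, then $X^{(d)}\sim P^{(d)}$, and the law of $X^{(j)}$ given $X^{(j+1)}$ is the corresponding conditional law of $P^{(j)}$. Moreover,
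\begin{equation}\label{eq:constrained}
-V_d(y)=\max\bigl\{\LL(Y):Y^{(d)}=y\text{ almost surely}\bigr\}.
\end{equation}
\end{lemma}
\begin{proof}
By the chain rule, the entropy term of \eqref{eq:objective} equals $\sum_{j<d}\bl_jH(Y^{(j)}|Y^{(j+1)})+\bl_dH(Y^{(d)})$. The Gibbs variational principle gives
\[
\bl_jH\bigl(Y^{(j)}\big|Y^{(j+1)}\bigr)-\E V_j\bigl(Y^{(j)}\bigr)\le-\E V_{j+1}\bigl(Y^{(j+1)}\bigr),
\]
with equality exactly for the stated conditional law. Summing yields $\LL(Y)\le\bl_dH(Y^{(d)})-\E V_d(Y^{(d)})$. This proves \eqref{eq:constrained}, and one more use of the Gibbs principle proves the rest.
\end{proof}

The second result follows from the edge-isoperimetric inequality of Bollob\'as and Leader \cite{bollobasleader}.

\begin{lemma}[Isoperimetry]\label{lem:iso}
Let $Q=\{1,\dots,m\}^D$ and $G\subseteq Q$. At least $\min(|G|,|Q\setminus G|)^{(D-1)/D}$ nearest-neighbor edges join $G$ to $Q\setminus G$.
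\end{lemma}

The same bound holds on a discrete torus, which has more edges.

\section{Hierarchical Maximum Entropy on the Lattice}\label{sec:lattice}
Fix integers $D\ge2$ and $b\ge2$. For $d\ge2$, let
\[
\ell_j:=b^j,\qquad \ell:=\ell_d,\qquad \Lambda:=(\mathbb Z/\ell\mathbb Z)^D,\qquad N:=\ell^D .
\]
Distances on $\Lambda$ are measured in the supremum norm. Let $\B_j$ be the standard partition of $\Lambda$ into $n_j:=N/\ell_j^D$ cubes of side $\ell_j$, called \emph{level-$j$ blocks}. Each block of level $j+1$ has $b^D$ children of level $j$.

For $G\subseteq\Lambda$, let $\partial G$ be the set of nearest-neighbor edges with exactly one endpoint in $G$. Note that $\partial(G\sd G')=\partial G\sd\partial G'$. On $\X=\{-1,+1\}^\Lambda$, the Ising loss and the magnetization are
\[
L(x):=\frac12\sum_{u\sim v}(1-x_ux_v)=\bigl|\partial\{v:x_v=-1\}\bigr|,\qquad M(x):=\frac1N\sum_{v\in\Lambda}x_v,
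\]
where the first sum runs over edges.

\begin{definition}\label{def:symmetric}
A \emph{symmetric block hierarchy} has the form $x^{(j)}=(x^{(j)}_B)_{B\in\B_j}$, with entries in a finite alphabet $\A_j$ of size at least two, and satisfies two conditions. First, $x_B^{(j+1)}$ depends only on the level-$j$ variables of the children of $B$. Second, reversing all spins of $B\in\B_j$ acts on $x_B^{(j)}$ by a fixed involution of $\A_j$.
\end{definition}

Our main example is that of \emph{block sums}, $x_B^{(j)}=\sum_{v\in B}x_v$, for which $|\A_j|=\ell_j^D+1$. Up to scaling, this is the averaging of neighboring pixels that motivates \cite{asadi}. Decimation and, for odd $b$, majority rule are examples with $|\A_j|=2$.

In Sections~\ref{sec:lattice}--\ref{sec:disorder}, unless stated otherwise, $X\sim\tilde P$ and $M=M(X)$. By uniqueness, $\tilde P$ is invariant under $x\mapsto-x$. Long-range order means that $\E|M|$ stays away from zero as $d\to\infty$.

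\begin{definition}
Let $0<\alpha<D$. The weights have \emph{exponent $\alpha$} if $\sigma_j\asymp\ell_j^\alpha$ for all $j$. Their \emph{effective dimension} is $\delta:=D-\alpha$.
\end{definition}

Constants may depend on $D$ and $b$. For weights of exponent $\alpha$, they may also depend on $\alpha$ and on the constants in $\sigma_j\asymp\ell_j^\alpha$. Summing geometric series gives
\begin{equation}\label{eq:geometric}
\bl_j\asymp\ell_j^\alpha,\qquad \sum_{i<j}\sigma_i(j-i)\le C\sigma_j,\qquad \sum_{i\ge j}\bl_in_i(i-j+1)\le C\sigma_jn_j .
\end{equation}
In particular, the condition $\alpha<D$ keeps the entropy term of \eqref{eq:objective} at most $CN$ for block sums.

\begin{theorem}[Dimensional reduction]\label{thm:main}
Consider the Ising loss with block sums and weights of effective dimension $\delta$.
\begin{enumerate}
\item[(i)] If $\lambda\le\sigma_0/(16D)$, then $\E[M^2]\le C\ell^{-\delta}$.
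\item[(ii)] If $\delta>1$, there is $\lambda_1<\infty$ such that, for all $\lambda\ge\lambda_1$ and all $d$,
\[
\E|M|\ge1-\frac C\lambda,\qquad e^{-C\lambda\ell^{\delta-1}}\le\PP\bigl(|M|\le\tfrac12\bigr)\le e^{-c\lambda\ell^{\delta-1}}.
\]
\item[(iii)] If $\delta\le1$, then $\E|M|\le C(1+\lambda)/\log d$ for every $\lambda\ge0$.
\end{enumerate}
Hence long-range order occurs for some $\lambda$ if and only if $\delta>1$.
\end{theorem}

\begin{remark}
For the classical low-temperature Ising model, the probability in (ii) decays exponentially in the surface area $\ell^{D-1}$ \cite{schonmann}. Part (ii) replaces $D$ by $\delta$ in this law. Part (iii) applies to $\sigma_0=1$ and $\sigma_j=\varepsilon\ell_j^{D-1}$ for $j\ge1$, for any $\varepsilon>0$. These weights change the classical objective by only $O(\varepsilon)$ per site, yet they destroy long-range order at every positive temperature.
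\end{remark}

\section{Long-Range Order}\label{sec:order}
We compare $X$ with the configuration obtained by reversing the spins in a set $F=F(X)$. The entropy lost at level $j$ will be bounded in terms of
\[
\nu_j(F):=\#\{B\in\B_j:\ B\text{ contains an endpoint of an edge of }\partial F\}.
\]
We want $\nu_j(F)$ to be at most of order $g/\ell_j^{D-1}$, where $g$ is the energy gained. An ordinary Peierls contour can violate this badly when $D\ge3$: a thin tube of area $g$ meets about $g/\ell_j$ blocks. Cutting off the tubes creates new boundary, which may cancel the gain. The next two lemmas resolve this conflict. Constants in this section depend only on $D$ and $b$.

\subsection{Pruning Domain Walls}
Write $a:=(D-1)/D$ and $r(G):=|G|^{1/D}$.

\begin{lemma}\label{lem:piece}
Let $E\subseteq\Lambda$ with $\partial E\ne\emptyset$. There is a nonempty set $G$ with $|G|\le N/2$ such that
\begin{enumerate}
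\item[(a)] $|\partial G\setminus\partial E|\le|\partial G|/10$;
\item[(b)] $\nu_j(G)\le C|\partial G|/\ell_j^{D-1}$ whenever $\ell_j\le r(G)$;
\item[(c)] $\diam G\le Cr(G)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\beta(K):=|\partial K\setminus\partial E|$. For disjoint sets $K,K'$, let $w(K,K')$ count the edges outside $\partial E$ that join them. Then
\[
\beta(K\cup K')=\beta(K)+\beta(K')-2w(K,K').
\]
Let $\varepsilon:=1/10$. Choose $G$ to maximize $(\varepsilon|G|^a-\beta(G))/|G|$ among nonempty sets of size at most $N/2$. Call the maximum $\kappa$, and write $r=r(G)$. Testing with the smaller of $E$ and its complement shows that $\kappa>0$, and clearly $\kappa\le\varepsilon/r$. By Lemma~\ref{lem:iso}, $\beta(G)\le\varepsilon|G|^a\le\varepsilon|\partial G|$, which is (a). With $\phi(v):=\varepsilon v^a-\kappa v$, we have
\[
\beta(G)=\phi(|G|),\qquad \beta(K)\ge\phi(|K|)\quad\text{whenever }|K|\le N/2 .
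\]

First let $K\subseteq G$ with $|K|\le|G|/2$. The linear terms of $\phi$ cancel, and $|G|^a-(|G|-|K|)^a\le a|K|^a$. Therefore
\begin{equation}\label{eq:inner}
2w(K,G\setminus K)\ge\varepsilon\bigl(|K|^a+(|G|-|K|)^a-|G|^a\bigr)\ge\frac\varepsilon D|K|^a .
\end{equation}
In particular, $G$ is connected.

Next let $K\subseteq G^c$ with $|K|\le(r/4)^D$, and put $K':=G^c\setminus K$. The number $v:=\min(|G\cup K|,|K'|)$ differs from $|G|$ by at most $|K|$. On $[|G|/2,\infty)$ we have $|\phi'|\le\varepsilon/r$, because $2^{1/D}a\le1$. Since $\beta(G\cup K)=\beta(K')\ge\phi(v)$, we obtain
\begin{align*}
w(K,K')-w(K,G)&=\beta(G\cup K)-\beta(G)\ge-\varepsilon|K|/r,\\
w(K,K')+w(K,G)&=\beta(K)\ge\varepsilon|K|^a-\varepsilon|K|/r .
\end{align*}
Adding these and using $|K|/r\le|K|^a/4$ gives
\begin{equation}\label{eq:outer}
2w(K,G^c\setminus K)\ge\frac\varepsilon2|K|^a .
\end{equation}

Let $A$ be $G$ or $G^c$, let $z\in A$, and let $Q(z,\rho)$ be the ball of integer radius $\rho$ about $z$. Set $v_\rho:=|A\cap Q(z,\rho)|$, so that $v_0=1$. As long as $v_\rho\le(r/4)^D$, inequality \eqref{eq:inner} or \eqref{eq:outer} applies to $K=A\cap Q(z,\rho)$. It gives $v_{\rho+1}\ge v_\rho+cv_\rho^a$, and hence $v_{\rho+1}^{1/D}\ge v_\rho^{1/D}+c$. Consequently,
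\begin{equation}\label{eq:density}
|A\cap Q(z,\rho)|\ge c\min(\rho+1,r)^D\qquad\text{for all }z\in A,\ \rho\ge0 .
\end{equation}

Suppose that $\ell_j\le r$ and that $z$ is an endpoint of an edge of $\partial G$. By \eqref{eq:density}, the ball $Q(z,\ell_j)$ contains at least $c\ell_j^D$ sites of both $G$ and $G^c$. This ball is a cube or the whole torus, so by Lemma~\ref{lem:iso} it contains at least $c\ell_j^{D-1}$ edges of $\partial G$. Choose one such $z$ in each block counted by $\nu_j(G)$. Each edge lies in at most $3^D$ of the resulting balls, which proves (b).

Finally, each ball of radius $\lceil r\rceil$ centered in $G$ contains at least $c|G|$ sites of $G$. At most $C$ such balls can be pairwise disjoint. Since $G$ is connected, (c) follows.
\end{proof}

Let $x^F$ denote the configuration $x$ with the spins in $F$ reversed.

\begin{lemma}[Pruning]\label{lem:prune}
Let $0<\eta\le1/2$ and $|M(x)|\le1-2\eta$. There is $F\subseteq\Lambda$ such that $g:=L(x)-L(x^F)$ satisfies
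\begin{equation}\label{eq:prune}
g\ge c\,\eta\,\ell^{D-1},\qquad \nu_j(F)\le\frac{Cg}{\eta\,\ell_j^{D-1}}\quad\text{for all }0\le j\le d .
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: decomposition.} Let $E_0:=\{v:x_v=-1\}$. While $\partial E_{t-1}\ne\emptyset$, apply Lemma~\ref{lem:piece} to $E_{t-1}$ to obtain $G_t$, and set $E_t:=E_{t-1}\sd G_t$. Write $p_t:=|\partial G_t|$. Step $t$ adds at most $p_t/10$ edges to the boundary and removes the other edges of $\partial G_t$. The boundary therefore shrinks, and the process ends at $\emptyset$ or $\Lambda$. It follows that the sets $G_t$ cover $E_0$ or its complement. In either case they cover at least $\eta N$ sites.

\emph{Step 2: the gain from a subfamily.} For a set $I$ of indices, let $p(I):=\sum_{t\in I}p_t$, and let $F_I$ be the symmetric difference of the sets $G_t$, $t\in I$. Let $I^+\supseteq I$ consist of all $t$ such that $\partial G_t\cap\partial G_u\ne\emptyset$ for some $u\in I$. We claim that
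\begin{equation}\label{eq:gain}
L(x)-L(x^{F_I})=|\partial F_I\cap\partial E_0|-|\partial F_I\setminus\partial E_0|\ge p(I)-\tfrac25\,p(I^+).
\end{equation}
Consider an edge $e$ that lies in $\partial G_t$ for exactly $k_e\ge1$ indices $t\in I$. Let $m_e$ be the number of steps of the whole process that add $e$ to the boundary. All these steps belong to $I^+$, so $\sum_em_e\le p(I^+)/10$.

Additions and removals of $e$ alternate. If $m_e=0$, then $e\in\partial E_0$ and $k_e=1$, so $e$ contributes $k_e$ to the left side of \eqref{eq:gain}. If $m_e\ge1$, then $k_e\le2m_e+1$, and $e$ contributes at least $-1\ge k_e-4m_e$. Since $\sum_ek_e=p(I)$, the claim follows.

\emph{Step 3: choice of the subfamily.} By Step 1, some coordinate hyperplane $\Pi=\{v:v_1=\mathrm{const}\}$ contains at least $\eta\ell^{D-1}$ covered sites. Let $I_0:=\{t:G_t\cap\Pi\ne\emptyset\}$. Lemmas~\ref{lem:piece}(c) and~\ref{lem:iso} give $|G_t\cap\Pi|\le Cr(G_t)^{D-1}\le Cp_t$. Hence
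\begin{equation}\label{eq:seed}
p(I_0)\ge c\,\eta\,\ell^{D-1}.
\end{equation}
Define $I_{i+1}:=I_i^+$. Let $k$ be the first index with $p(I_{k+1})\le2p(I_k)$, which exists because the sets $I_i$ stabilize. Take $F:=F_{I_k}$. By \eqref{eq:gain} and the minimality of $k$,
\begin{equation}\label{eq:doubling}
p(I_i)\le2^{i-k}p(I_k)\le5\cdot2^{i-k}g\qquad(0\le i\le k).
\end{equation}
Together with \eqref{eq:seed}, this gives the first inequality of \eqref{eq:prune}.

\emph{Step 4: counting blocks.} Fix $j$, and call an index $t$ \emph{large} if $r(G_t)\ge\ell_j$. For every other index, $\partial G_t$ has diameter at most $C\ell_j$. Each $t\in I_k$ ends a chain $t_0,\dots,t_k=t$ with $t_i\in I_i$, in which consecutive boundaries share an edge. If the chain contains a large index and $t_i$ is the last one, then $\partial G_t$ lies within distance $C(k-i)\ell_j$ of $\partial G_{t_i}$. If it contains none, then $\partial G_t$ lies within distance $C(k+1)\ell_j$ of $\Pi$. Since $\partial F\subseteq\bigcup_{t\in I_k}\partial G_t$, Lemma~\ref{lem:piece}(b) yields
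\[
\ell_j^{D-1}\nu_j(F)\le C\sum_{i=0}^k(k-i+1)^Dp(I_i)+C(k+1)\ell^{D-1}.
\]
The sum is at most $Cg$ by \eqref{eq:doubling}. By \eqref{eq:seed} and \eqref{eq:doubling}, the last term is at most $C(k+1)2^{-k}g/\eta\le Cg/\eta$.
\end{proof}

\subsection{The Entropic Peierls Argument}
We can now prove the main result of this section.

\begin{theorem}\label{thm:order}
Consider the Ising loss with any symmetric block hierarchy, any positive weights and $\lambda>0$. Let
\[
S:=\sum_{j=0}^d\frac{\sigma_j\log|\A_j|}{\ell_j^{D-1}} .
\]
There is $C_1=C_1(D,b)$ such that, whenever $C_1S/\lambda\le\eta\le1/2$,
\begin{equation}\label{eq:ld}
\PP\bigl(|M|\le1-2\eta\bigr)\le\exp\bigl(-c\,\lambda\eta\,\ell^{D-1}/\bl_d\bigr).
\end{equation}
Moreover, $\E|M|\ge1-CS/\lambda$.
\end{theorem}
\begin{proof}
Let $\Omega$ be the event in \eqref{eq:ld}, and assume that $q:=\PP(\Omega)>0$. On $\Omega$, let $F=F(X)$ be given by Lemma~\ref{lem:prune}. Elsewhere let $F=\emptyset$. Put $Y:=X^F$ and $g:=L(X)-L(Y)$.

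Fix $j$, and call a block \emph{mixed} if it meets both $F$ and $F^c$. There are at most $\nu_i(F)$ mixed blocks of level $i$. On $\Omega$, the top block $\Lambda$ is mixed, and we form a record by descending from it. For every mixed block of level greater than $j$, label each child as inside $F$, outside $F$, or mixed. For every mixed block $B$ of level $j$, write down $X_B^{(j)}$. By Definition~\ref{def:symmetric}, $X^{(j)}$ is a function of $Y^{(j)}$, the indicator of $\Omega$, and this record.

Assign the mass $3^{-m}|\A_j|^{-m'}$ to a record with $m$ labels and $m'$ written values. These masses sum to at most one, since they are the probabilities obtained by generating every entry uniformly at random. Entropy is at most cross-entropy, and the indicator of $\Omega$ has entropy at most $q\log(e/q)$. Hence
\begin{align*}
H\bigl(X^{(j)}\bigr)-H\bigl(Y^{(j)}\bigr)
&\le q\log\frac eq+\E\Bigl[b^D\log3\sum_{i>j}\nu_i(F)+\nu_j(F)\log|\A_j|\Bigr]\\
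&\le q\log\frac eq+\frac{C\log|\A_j|}{\eta\,\ell_j^{D-1}}\,\E g,
\end{align*}
where we used \eqref{eq:prune} and $D\ge2$. Multiply by $\sigma_j$ and sum over $j$. Since $\LL(Y)\le\LL(X)$, we get
\[
\lambda\,\E g\le\bl_d\,q\log\frac eq+\frac{CS}\eta\,\E g .
\]
For large $C_1$, the last term is at most $\lambda\E g/2$. Also, $\E g\ge cq\eta\ell^{D-1}$. Therefore
\[
\log(e/q)\ge c\,\lambda\eta\,\ell^{D-1}/\bl_d .
\]
The definition of $S$ gives $\ell^{D-1}/\bl_d\ge(\log2)/S$. So the right side is at least $2$ when $C_1$ is large, and \eqref{eq:ld} follows after halving $c$. The same inequality bounds the right side of \eqref{eq:ld} by $e^{-c\lambda\eta/S}$. Integrating over $\eta$ gives $\E[1-|M|]\le CS/\lambda$.
\end{proof}

\section{Absence of Long-Range Order}\label{sec:disorder}
Throughout this section the hierarchy consists of block sums. We abbreviate $X_B:=\sum_{v\in B}X_v$.

\subsection{Steering the Block Sums}
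The following lemma shows that block sums can be moved toward zero at the cost of a surface energy, with little loss of entropy at the finer levels.

\begin{lemma}\label{lem:steer}
Let $X$ be any random configuration and $1\le j\le d$. Let $Z=(Z_B)_{B\in\B_j}$ be an integer vector that is conditionally independent of $X$ given $X^{(j)}$. Suppose that $|Z_B|\le|X_B|$ and $Z_B\equiv X_B\pmod2$ for all $B$. Then there is a random configuration $Y$ with $Y^{(j)}=Z$ such that $L(Y)\le L(X)+Cn_j\ell_j^{D-1}$ and
\[
H\bigl(Y^{(i)}\big|Y^{(j)}\bigr)\ge H\bigl(X^{(i)}\big|X^{(j)}\bigr)-Cn_j(j-i)\qquad(0\le i<j).
\]
\end{lemma}
\begin{proof}
Order the sites so that every block of every level is an interval. Reversing the spins of $B\in\B_j$ one after another moves their sum from $X_B$ to $-X_B$ in steps of size two. Stop when the sum first equals $Z_B$. Doing so in every $B$ defines $Y$. The reversed part of $B$ is a union of at most $b^D$ blocks from each level below $j$. Its boundary therefore has at most $C\ell_j^{D-1}$ edges, which gives the bound on the loss.

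Let $R$ list, for each $B$, the level-$i$ block containing the last reversed site of $B$, or the first level-$i$ block of $B$ if no site was reversed. Then $H(R)\le n_j(j-i)D\log b$. Blocks before the listed one are fully reversed, and blocks after it are unchanged. The original sum of the listed block can then be computed from $X_B$. So $X^{(i)}$ is a function of $(Y^{(i)},X^{(j)},R)$, and
\[
H\bigl(Y^{(i)}\big|Z\bigr)\ge H\bigl(Y^{(i)}\big|X^{(j)},Z\bigr)\ge H\bigl(X^{(i)}\big|X^{(j)},Z\bigr)-H(R).
\]
By conditional independence, $Z$ can be dropped from the last conditioning.
\end{proof}

\begin{corollary}\label{cor:coexist}
For weights of effective dimension $\delta$, we have $\PP(|M|\le1/N)\ge cN^{-1}e^{-C\lambda\ell^{\delta-1}}$.
\end{corollary}
\begin{proof}
Let $y^*$ be a most likely value of $X^{(d)}$, so that $P^{(d)}(y^*)\ge1/(N+1)$. Let $y\in\{0,1\}$ have the parity of $N$. Apply Lemma~\ref{lem:steer}, with $j=d$ and $Z=y$, to a maximizer in \eqref{eq:constrained} for $y^*$. By \eqref{eq:geometric},
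\[
V_d(y)\le V_d(y^*)+C\lambda\ell^{D-1}+C\sigma_d .
\]
Now use $P^{(d)}\propto e^{-V_d/\bl_d}$.
\end{proof}

If the magnetization does not vanish, there must be a level at which many sibling blocks have large and nearly equal sums. The next proof gains entropy by randomizing their differences.

\begin{theorem}\label{thm:noorder}
For weights of effective dimension $\delta$, all $\lambda\ge0$ and all integers $2\le k\le d$,
\[
\E|M|\le\frac{C\bigl(1+\lambda+\lambda\ell_k^{\delta-1}\bigr)}{\log k}.
\]
The constant is uniform for $\alpha$ in compact subsets of $(0,D)$.
\end{theorem}
\begin{proof}
\emph{Step 1: a competitor.} Fix $1\le j<d$ and positive integers $u$ and $t$. For each $Q\in\B_{j+1}$, fix two children $Q'$ and $Q''$. Call $Q$ \emph{good} if
\[
|X_{Q'}|\ge6u,\qquad|X_{Q''}|\ge6u,\qquad|X_{Q'}-X_{Q''}|\le t .
\]
Let $\pi$ be the expected fraction of good blocks in $\B_{j+1}$.

For $B\in\B_j$, let $\hat X_B$ be the integer nearest to $X_B/2$ that has the parity of $X_B$, with ties broken by a fixed rule. Then $|X_B-2\hat X_B|\le2$ and $|\hat X_B|\le|X_B|$. For each good $Q$, independently draw $U_Q$ uniformly from $\{1,\dots,u\}$, and set
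\[
Z_{Q'}:=\hat X_{Q'}+2U_Q,\qquad Z_{Q''}:=\hat X_{Q''}-2U_Q .
\]
For all other $B\in\B_j$, set $Z_B:=\hat X_B$. In every case $|Z_B|\le|X_B|$, so Lemma~\ref{lem:steer} supplies a configuration $Y$ with $Y^{(j)}=Z$.

\emph{Step 2: its entropies.} The pair $(X^{(j)},(U_Q)_{Q\text{ good}})$ is determined by $Z$ and three further pieces of data: the residues $X_B-2\hat X_B$, the set of good blocks, and the differences $X_{Q'}-X_{Q''}$ for good $Q$. Hence
\[
H\bigl(X^{(j)}\bigr)+\pi n_{j+1}\log u\le H(Z)+n_j\log5+n_{j+1}\log2+\pi n_{j+1}\log(2t+1).
\]
Writing $\Delta:=H(Y^{(j)})-H(X^{(j)})$, we get
\begin{equation}\label{eq:Delta}
\Delta\ge\pi n_{j+1}\log\frac u{3t}-Cn_j .
\end{equation}
For $i<j$, Lemma~\ref{lem:steer} and the chain rule give $H(Y^{(i)})-H(X^{(i)})\ge\Delta-Cn_j(j-i)$. For $i>j$, the variables $U_Q$ cancel in each $B\in\B_i$, so $|X_B-2Y_B|\le2b^{D(i-j)}$. This gives $H(Y^{(i)})-H(X^{(i)})\ge-Cn_i(i-j)$. Combining these bounds with \eqref{eq:geometric},
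\[
0\ge\LL(Y)-\LL(X)\ge\bl_j\Delta-C\sigma_jn_j-C\lambda n_j\ell_j^{D-1}.
\]
With \eqref{eq:Delta}, this implies
\begin{equation}\label{eq:pi}
\pi\log\frac u{3t}\le C\bigl(1+\lambda\ell_j^{\delta-1}\bigr).
\end{equation}

\emph{Step 3: choice of the level.} Let $m_i$ be the average spin in the level-$i$ block containing an independent uniformly random site. The sequence $m_d,\dots,m_0$ is a martingale bounded by one, so $\sum_i\E(m_i-m_{i+1})^2\le1$. Choose $j$ with $k/2\le j<k$ and $\E(m_j-m_{j+1})^2\le3/k$. Set
\[
t:=\lceil2\ell_j^Dk^{-1/4}\rceil,\qquad u:=\lceil\ell_j^Dk^{-1/8}\rceil .
\]
Since $\ell_j^D\ge2^k$, we have $u\le2\ell_j^Dk^{-1/8}$ and $u/(3t)\ge k^{1/8}/9$.

Take $Q$ uniformly from $\B_{j+1}$. By Chebyshev's inequality, with probability at least $1-Ck^{-1/2}$ the average spins of $Q'$ and $Q''$ are both within $k^{-1/4}$ of that of $Q$. If, in addition, the average spin of $Q$ is at least $13k^{-1/8}$ in absolute value, then $Q$ is good. Thus
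\[
\E|M|\le\E|m_{j+1}|\le13k^{-1/8}+Ck^{-1/2}+\pi .
\]
For large $k$ the theorem follows from \eqref{eq:pi}, and for bounded $k$ it is trivial. The constants depend on $\alpha$ only through \eqref{eq:geometric}, which gives the stated uniformity.
\end{proof}

\begin{remark}
Let $\delta=1+\varepsilon$ with $\varepsilon>0$ small. Then $S\le C\varepsilon^{-2}$ in Theorem~\ref{thm:order}, and we may take $k=\lceil1/\varepsilon\rceil$ in Theorem~\ref{thm:noorder}. So the infimum of those $\lambda$ for which $\liminf_d\E|M|\ge1/2$ lies between $c\log(1/\varepsilon)$ and $C\varepsilon^{-2}$. In particular, it diverges as the effective dimension decreases to one.
\end{remark}

\subsection{A Hierarchical Invariance at High Temperature}
At small $\lambda$, the distributions $P^{(j)}$ stay in a class that is preserved by both steps of the renormalization group. The class is defined by inequalities, in contrast to the parametric families of \cite{asadi}. We identify each block sum with the number of plus spins in the block.

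\begin{definition}
Let $f$ be a positive function on a box $\prod_u\{0,\dots,m_u\}$ with $\sum_um_u=N$, extended by zero outside the box. Write $|k|:=\sum_uk_u$. We call $f$ \emph{Lorentzian} if, for every $k$ in the box with $|k|\le N-2$, the matrix
\[
R_{uv}:=\frac{f(k+e_u+e_v)f(k)}{f(k+e_u)f(k+e_v)},
\]
indexed by the coordinates with $k_u<m_u$, satisfies $R\preceq\mathbf1\mathbf1^\top$.
\end{definition}

The next lemma restates known closure properties \cite{alov,bh,blp}.

\begin{lemma}\label{lem:lorentz}
If $f$ is Lorentzian, so is its pushforward under the map that replaces two coordinates by their sum. So is $f^\theta$, for $0<\theta\le1$.
\end{lemma}
\begin{proof}
A homogeneous polynomial of degree $N$ with nonnegative coefficients is Lorentzian exactly when its support is M-convex and each partial derivative of order $N-2$ is a quadratic form with at most one positive eigenvalue \cite[Theorem 2.25]{bh}. Consider
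\[
p_f(z):=\sum_kf(k)\,z_0^{N-|k|}z^k
\]
and its normalization, in which each term is divided by $(N-|k|)!\prod_uk_u!$. The support consists of the integer points of a box with a fixed coordinate sum, so it is M-convex. After deleting zero rows and columns and rescaling, the relevant nonzero Hessians of the normalization are
\[
\hat R=\begin{pmatrix}1&\mathbf1^\top\\\mathbf1&R\end{pmatrix}.
\]
By the Schur complement, $\hat R$ has at most one positive eigenvalue exactly when $R\preceq\mathbf1\mathbf1^\top$. Thus $f$ is Lorentzian exactly when the normalization of $p_f$ is a Lorentzian polynomial. By \cite[Lemma 4.8]{blp}, the property of having a Lorentzian normalization is preserved when two variables are set equal. This is the first assertion.

The inequality $R\preceq\mathbf1\mathbf1^\top$ is also equivalent to $\xi^\top\hat R\xi\le0$ for all $\xi$ with coordinate sum zero. For symmetric matrices with nonnegative entries, this property is preserved by entrywise powers $\theta\in(0,1]$ \cite[Chapter 3, Corollary 2.10]{bcr}. This is the second assertion.
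\end{proof}

\begin{theorem}\label{thm:high}
For any positive weights and $0\le\lambda\le\sigma_0/(16D)$, we have $\E[M^2]\le C\bl_d/(\sigma_0N)$.
\end{theorem}
\begin{proof}
On $\{0,1\}^\Lambda$ the loss is $L(k)=\sum_{u\sim v}(k_u+k_v-2k_uk_v)$. Define
\[
f_0(k):=\exp\Bigl(-\frac\lambda{\sigma_0}L(k)+\frac{(|k|-N/2)^2}{8N}\Bigr).
\]
For this function, $R_{uu}=0$ and $R_{uv}=\exp\bigl(\frac1{4N}+\frac{2\lambda}{\sigma_0}\mathbf1_{u\sim v}\bigr)$ for $u\ne v$. The matrix $\mathbf1\mathbf1^\top-R$ has unit diagonal, and its absolute off-diagonal row sums are at most
\[
N\bigl(e^{1/(4N)}-1\bigr)+2De^{1/4}\bigl(e^{1/(8D)}-1\bigr)\le(e^{1/4}-1)(1+e^{1/4})<1 .
\]
It is therefore positive semidefinite, and $f_0$ is Lorentzian.

Apply the pushforwards and powers of \eqref{eq:rg} to $f_0$. The extra factor in $f_0$ depends only on $|k|$, so it passes through every pushforward. The final function is proportional to
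\[
\psi(m):=\PP(M=m)\,e^{\gamma m^2},\qquad\gamma:=\frac{\sigma_0N}{32\,\bl_d}.
\]
By Lemma~\ref{lem:lorentz} it is Lorentzian, which in one variable means log-concave. It is also even, hence nonincreasing in $|m|$.

The law of $M$ is thus obtained from the discrete Gaussian with weights $e^{-\gamma m^2}$ on $1+\frac2N\mathbb Z$ by a reweighting that is nonincreasing in $|m|$. Such a reweighting cannot increase the second moment. Since $2/N\le\gamma^{-1/2}$, the second moment of the discrete Gaussian is at most $C/\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) is Theorem~\ref{thm:high}, since $\bl_d/N\asymp\ell^{-\delta}$. If $\delta>1$, then $S\le C\sum_{j\ge0}(j+1)\ell_j^{1-\delta}<\infty$, uniformly in $d$. Theorem~\ref{thm:order} gives the bound on $\E|M|$ in (ii) and, with $\eta=1/4$, the upper bound on the probability. The lower bound follows from Corollary~\ref{cor:coexist}, because $\log N\le C\lambda\ell^{\delta-1}$ for $\lambda\ge1$. Part (iii) is Theorem~\ref{thm:noorder} with $k=d$.
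\end{proof}

\section{Gradient and Quadratic Loss Functions}\label{sec:gradient}
We now show that the same effective dimension governs real-valued fields. The weights have exponent $\alpha$ throughout, and $\|\cdot\|$ is the Euclidean norm on $\mathbb R^\Lambda$.

\subsection{Convex Gradient Loss Function}
Let $\X_j$ be the space of real functions on $\Lambda$ that have sum zero and are constant on level-$j$ blocks, so that $\X_d=\{0\}$. For $x\in\X_0$, let $x^{(j)}$ be its orthogonal projection onto $\X_j$. This is the vector of block sums up to scaling. Consider
\[
L(x):=\sum_{u\sim v}W(x_u-x_v)+s\|x\|^2,\qquad s\ge0,
\]
where $W$ is even and $C^2$, and $W''$ is bounded above and below by positive constants. Let $\lambda>0$. Entropies are now differential entropies on $\X_j$, for $j<d$. Lemma~\ref{lem:rg} holds with integrals in place of sums, among laws with finite second moments.

For $X\sim\tilde P$, define
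\[
\Phi(s):=\frac\lambda N\,\E\|X\|^2,\qquad\omega_j:=\ell_j^{-2}+s .
\]
Constants may depend on $W$, but not on $s$.

\begin{theorem}\label{thm:gradient}
We have $\Phi(s)\asymp\sum_{j<d}\ell_j^{-\delta}\omega_j^{-1}$. In particular, for $s=0$,
\[
\frac\lambda N\sum_{v\in\Lambda}\E[X_v^2]\asymp
\begin{cases}1,&\delta>2,\\ \log\ell,&\delta=2,\\ \ell^{2-\delta},&\delta<2.\end{cases}
\]
If $W(t)=t^2$, then $\Phi$ does not depend on $\lambda$, and $-\Phi'(s)\asymp\sum_{j<d}\ell_j^{-\delta}\omega_j^{-2}$.
\end{theorem}
\begin{proof}
\emph{Step 1: comparison with quadratic forms.} Let $\En(x):=\sum_{u\sim v}(x_u-x_v)^2+s\|x\|^2$. For $y\in\X_j$, let $\En_j(y):=\min\{\En(x):x^{(j)}=y\}$. The minimum is attained at $x=\iota_jy$, where $\iota_j$ is linear. We have
\begin{equation}\label{eq:poincare}
\omega_j\|x-x^{(j+1)}\|^2\le C\En(x),\qquad\En_j(y)\le C\omega_j\|y\|^2 .
\end{equation}
The first bound follows from the Poincar\'e inequality in each block of level $j+1$ and from $\|x-x^{(j+1)}\|\le\|x\|$. For the second, multiply $y$ in each level-$j$ block by a bounded bump function that has average one, is $C/\ell_j$-Lipschitz, and is at most $C/\ell_j$ on the boundary of the block.

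We claim that $V_j$ is even and that
\begin{equation}\label{eq:hessian}
c\lambda\En_j(h)\le\nabla^2V_j(y)[h,h]\le C\lambda\En_j(h)\qquad(y,h\in\X_j),
\end{equation}
with the same constants for all $j$. This is clear for $j=0$, and evenness is preserved by \eqref{eq:rg}. Let $\mathcal W_j$ be the orthogonal complement of $\X_{j+1}$ in $\X_j$. Its dimension is $n_j-n_{j+1}\asymp n_j$. Write a point of $\X_j$ as $Ay+\zeta$, with $y\in\X_{j+1}$, $Ay:=(\iota_{j+1}y)^{(j)}$ and $\zeta\in\mathcal W_j$. By minimality, $\En_j(Ay+\zeta)=\En_{j+1}(y)+\En_j(\zeta)$.

Assuming \eqref{eq:hessian} at level $j$, the function $V_j(Ay+\zeta)-\frac12c\lambda\En_{j+1}(y)$ is therefore jointly convex. Marginals of log-concave functions are log-concave \cite{brascamplieb}, which gives the lower bound at level $j+1$. Differentiating under the integral shows that $\nabla^2V_{j+1}[h,h]$ equals a conditional mean of $\nabla^2V_j[Ah,Ah]$ minus a nonnegative variance term. This gives the upper bound.

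\emph{Step 2: second moments.} Put $\xi_j:=X^{(j)}-X^{(j+1)}\in\mathcal W_j$, so that $\|X\|^2=\sum_{j<d}\|\xi_j\|^2$. Given $X^{(j+1)}$, the negative log-density of $\xi_j$ has Hessian at most $C\lambda\omega_j/\bl_j$, by \eqref{eq:poincare} and \eqref{eq:hessian}. The Cram\'er--Rao inequality gives $\lambda\E\|\xi_j\|^2\ge cn_j\bl_j/\omega_j$.

For the reverse bound, let $\rho_j:=\E\langle\nabla V_j(X^{(j)}),X^{(j)}\rangle$, so that $\rho_d=0$. Split $X^{(j)}=\xi_j+X^{(j+1)}$. Integration by parts evaluates the first resulting term, and differentiation of \eqref{eq:rg} evaluates the second:
\[
\rho_j=\bl_j\dim\mathcal W_j+\rho_{j+1}.
\]
Since $\nabla V_j(0)=0$, inequalities \eqref{eq:hessian} and \eqref{eq:geometric} yield
\begin{equation}\label{eq:virial}
\lambda\,\E\,\En_j\bigl(X^{(j)}\bigr)\le C\rho_j\le C\bl_jn_j .
\end{equation}
Apply the first bound of \eqref{eq:poincare} to $x=\iota_jX^{(j)}$. As $\xi_j$ is the projection of $x-x^{(j+1)}$ onto $\X_j$, we get $\lambda\E\|\xi_j\|^2\le Cn_j\bl_j/\omega_j$. The estimate of $\Phi$ follows, because $n_j\bl_j/N\asymp\ell_j^{-\delta}$.

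\emph{Step 3: the derivative.} Let $W(t)=t^2$. By scaling, $\Phi$ does not depend on $\lambda$, so take $\lambda=1$. Set $f_j:=\E[\|X\|^2\,|\,X^{(j)}]$. Differentiating \eqref{eq:rg} twice in $s$ gives the response formula of \cite[Proposition 1]{ccm}:
\begin{equation}\label{eq:response}
-N\Phi'(s)=\sum_{j<d}\frac1{\bl_j}\,\E\Var\bigl(f_j\big|X^{(j+1)}\bigr).
\end{equation}
Here $X$ is Gaussian and $V_j=\En_j+\mathrm{const}$. Hence $f_j=\|\iota_jX^{(j)}\|^2+\mathrm{const}$. Given $X^{(j+1)}=y$, we have $\iota_jX^{(j)}=\iota_{j+1}y+\varphi$, where $\varphi$ has density proportional to $e^{-\En/\bl_j}$ on $\iota_j\mathcal W_j$. By \eqref{eq:poincare}, $\En\asymp\omega_j\|\cdot\|^2$ on this space. So the covariance of $\varphi$ on it has all eigenvalues of order $\bl_j/\omega_j$.

Since $\varphi$ is symmetric and orthogonal to $y$,
\[
\Var\bigl(f_j\big|X^{(j+1)}=y\bigr)=\Var\|\varphi\|^2+4\Var\langle\varphi,\iota_{j+1}y-y\rangle .
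\]
The first term is of order $n_j(\bl_j/\omega_j)^2$. By \eqref{eq:poincare}, the second is at most $C\bl_j\omega_j^{-2}\En_{j+1}(y)$, and by \eqref{eq:virial} its mean is at most $Cn_j(\bl_j/\omega_j)^2$. Substituting into \eqref{eq:response} completes the proof.
\end{proof}

\subsection{The Spherical Model}
The mean spherical model has the quadratic loss $\sum_{u\sim v}(x_u-x_v)^2$ on all of $\mathbb R^\Lambda$, with the additional mean constraint $\E\|X\|^2=N$. We maximize \eqref{eq:objective} for block sums under this constraint, and write its Lagrange multiplier as $\lambda s$.

The term $sNM^2$ in $s\|x\|^2$ depends only on the top level. By \eqref{eq:rg}, the magnetization $M$ is therefore a centered Gaussian of variance $\bl_d/(2\lambda sN)$, and $X-M\mathbf1$ has the law studied above. The constraint becomes
\begin{equation}\label{eq:spherical}
\lambda=\Phi(s)+\frac{\bl_d}{2sN},
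\end{equation}
which has a unique solution $s>0$. Adding $-h\sum_vx_v$ to the loss at fixed $s$ shifts $M$ by $h/(2s)$. The zero-field susceptibility is thus $\chi:=1/(2s)$.

\begin{corollary}\label{cor:spherical}
If $\delta\le2$, then $\E[M^2]\to0$ as $d\to\infty$, for every $\lambda>0$. If $\delta>2$, then the finite-volume critical value $\lambda_c:=\Phi(0)$ satisfies $\lambda_c\asymp1$, and $\E[M^2]\ge1-\lambda_c/\lambda$. In that case, let $\lambda=\lambda_c-t$, where $t>0$ is fixed and sufficiently small. Then $\E[M^2]\to0$, and for all sufficiently large $d$,
\[
\chi\asymp\begin{cases}t^{-2/(\delta-2)},&2<\delta<4,\\ t^{-1}\log(1/t),&\delta=4,\\ t^{-1},&\delta>4.\end{cases}
\]
\end{corollary}
\begin{proof}
Since $\bl_d/N\to0$, we have $\E[M^2]\to0$ whenever $s$ and $\lambda$ stay away from zero. If $\delta\le2$, then $\lambda\ge\Phi(s)\ge c\,\#\{j<d:\ell_j^{-2}\ge s\}$, so $s$ does stay away from zero as $d\to\infty$.

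Let $\delta>2$. Theorem~\ref{thm:gradient} gives $\lambda_c\asymp1$, and \eqref{eq:spherical} gives $\E[M^2]=1-\Phi(s)/\lambda\ge1-\lambda_c/\lambda$. For $\lambda=\lambda_c-t$, integrating the estimate of $\Phi'$ yields
\[
t+\frac{\bl_d}{2sN}=\Phi(0)-\Phi(s)\asymp\sum_{j<d}\ell_j^{2-\delta}\min(1,s\ell_j^2).
\]
The sum tends to zero with $s$, uniformly in $d$. So $s$ is bounded below in terms of $t$, and the left side lies in $[t,2t]$ for large $d$. The term $j=0$ then shows that $s\le1/2$ when $t$ is small. For such $s$ and large $d$, the sum has order $s^{(\delta-2)/2}$, $s\log(1/s)$ or $s$ in the three cases. Solving for $s$ gives the result.
\end{proof}

These are the susceptibility laws of the classical spherical model \cite[Chapter 5]{baxter}, with $\delta$ in place of the lattice dimension.

\section{Conclusion}\label{sec:conclusion}
Entropy weights of exponent $\alpha$ replace $D$ by $D-\alpha$ in three critical dimensions: dimension one for Ising order, dimension two for localization of a gradient field, and dimension four for mean-field behavior of the spherical model. They make the same replacement in the exponents of phase coexistence, roughness and spherical susceptibility. The choice of weights in hierarchical maximum entropy can therefore decide whether a system has a phase transition at all, and what its exponents are.

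For the Ising loss with $\delta>1$, we have treated small and large $\lambda$. We have not shown that there is a single transition point, and we have no results on the behavior at criticality. We do not claim that the critical model belongs to the classical universality class of dimension $\delta$. It would be interesting to know whether weights with $\delta=4-\varepsilon$ lead to a non-Gaussian fixed point for a nearest-neighbor loss on the four-dimensional lattice. The exact criterion for order when $\sigma_j/\ell_j^{D-1}$ tends to zero slowly is also open, as is the case of spins with a continuous rotation symmetry.

\end{document}
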